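# Exact Almost-Sure Stability Thresholds for Nonconvex Stochastic Gradient Descent using Stochastic Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic learning rate can take long steps that would be unstable if repeated. This paper determines how large such a rate can be before Stochastic Gradient Descent loses almost-sure convergence. On quadratics the answer is given by a logarithmic moment. On smooth nonconvex problems with strong growth, in dimension at least three, it is shown to be given exactly by the second moment. Beyond that threshold the iterates diverge exponentially, with probability one, on a Polyak–Łojasiewicz function with a single critical point. A finer result covers small perturbations of a quadratic with $m$ flat directions: the deciding moment has order $\min(m,2)$. This also holds for ordinary SGD with a deterministic learning rate.

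## 1 Introduction

Stochastic Gradient Descent (SGD) is usually run with the largest learning rate that keeps it stable. For gradient descent on $L$-smooth functions the limit is $2/L$, and a quadratic shows that it is sharp.

Mamalis, Stipanović and Voulgaris [1] multiply the stepsize $\eta$ by a bounded random variable $u_k$, the stochasticity factor (SF). Their almost-sure (a.s.) rates rest on a descent inequality that involves the mean and variance of the SF. This work asks whether an a.s. statement really needs a restriction on the variance. The question concerns constant stepsizes, as in the experiments of [1], since vanishing stepsizes eventually satisfy any such restriction.

Earlier work suggests that it does not. Second-moment conditions are sufficient for convergence [2, 3] and describe mean-square stability on quadratics [4, 5]. However, a.s. convergence on $\lambda x^2/2$ needs only $\mathbb E\log|1-\eta\lambda u|<0$. Altschuler and Parrilo [6] extend this logarithmic criterion to separable strongly convex functions, where they accelerate gradient descent with a mean learning rate far above $2/L$. Chemnitz and Engel [7] show that its matrix version, the top Lyapunov exponent, decides which regular interpolating minima SGD can reach. Between the logarithmic and mean-square thresholds, the dynamics have heavy tails [8, 9] and rare spikes [10]. It appears to have been unknown whether these rare events can destroy a.s. convergence throughout that range.

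The contributions are the following.

- A necessary and sufficient condition on the SF for a.s. convergence on all smooth problems with strong growth, including the boundary case.
- A classification near quadratics. The logarithmic moment decides stability with no flat direction, the first moment with one, and the second moment with two or more.
- Explicit thresholds for a uniform SF. They show that the same randomization can enlarge or shrink the stable range.

The counterexamples combine Kesten's mechanism for rare bursts [8] with a two-state ratchet, an idea from the physics of molecular motors [11].

Section 2 gives the setting. Section 3 states and proves the theorems. Section 4 treats the uniform SF, and Section 5 concludes.

## 2 Problem Formulation and Assumptions

A *problem* is a random $C^1$ function $f_v$ on $\mathbb R^d$ whose mean $f=\mathbb E f_v$ attains its minimum $f_*$ and satisfies $\nabla f=\mathbb E\nabla f_v$. The iteration is

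$$x_{k+1}=x_k-\eta u_k\nabla f_{v_k}(x_k), \tag{1}$$

with i.i.d. samples $v_k$ and a constant $\eta>0$. Conditional expectation given the past at time $k$ is written $\mathbb E_k$.

**Assumption 1 (Strong growth).** $\mathbb E|\nabla f_v(x)|^2\le B|\nabla f(x)|^2$ for all $x$.

This is the Expected Smoothness assumption of [1, 2] with only its gradient term. Exact gradients correspond to $B=1$.

**Assumption 2.** The $u_k$ are i.i.d. and independent of the samples, with $0\le u\le c_2$ and $\mathbb Eu>0$.

Assumption 2 is in force throughout, and it allows $u\equiv1$.

The function $f$ is *PL* (Polyak–Łojasiewicz) if $|\nabla f|^2\ge2\mu(f-f_*)$ for some $\mu>0$. SGD *converges exponentially* if $\limsup k^{-1}\log(f(x_k)-f_*)<0$ a.s. It *diverges exponentially* if the corresponding $\liminf$ is positive a.s. In the latter case, for a PL problem satisfying Assumption 1, $\inf_k|\nabla f(x_k)|>0$ a.s., so even the best iterate fails.

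**Lemma 1 (Robbins–Siegmund [12]).** If $V_k,U_k\ge0$ are adapted and $\mathbb E_kV_{k+1}\le V_k-U_k$, then a.s. $V_k$ converges and $\sum_kU_k<\infty$.

For the second theorem, let $v$ take finitely many values, each with positive probability. Fix symmetric matrices $H_v\succeq0$ with $H=\mathbb EH_v\ne0$, and let

$$m=\dim\ker H$$

be the number of flat directions. On $(\ker H)^\perp$, put $M_k=I-\eta u_kH_{v_k}$ and $\Pi_n=M_{n-1}\cdots M_0$. The moment Lyapunov exponents are

$$\Lambda_0=\lim_n\frac1n\mathbb E\log\|\Pi_n\|,\qquad \Lambda_p=\lim_n\frac1{pn}\log\mathbb E\|\Pi_n\|^p\quad(p>0).$$

The limits exist by subadditivity and are nondecreasing in $p$. The Furstenberg–Kesten theorem [13] states that $n^{-1}\log\|\Pi_n\|\to\Lambda_0$ a.s.

Let $\mathcal P(B,\delta)$ be the class of PL problems that satisfy Assumption 1 and for which every map $x\mapsto\nabla f_v(x)-H_vx$ is $\delta$-Lipschitz. The PL constant is arbitrary.

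## 3 Exact Nonconvex SGD Almost-Sure Stability Thresholds

**Theorem 1.** Let $L>0$ and $B\ge1$, and consider problems that satisfy Assumption 1 and have $L$-Lipschitz $\nabla f$.

*1a.* If $\eta BL\,\mathbb Eu^2<2\mathbb Eu$, then on every such problem $\min_{t<k}|\nabla f(x_t)|^2=o(1/k)$ a.s.

*1b.* If $\eta BL\,\mathbb Eu^2=2\mathbb Eu$ and $\mathbb P(0<\eta BLu<2)>0$, then on every such problem $\nabla f(x_k)\to0$ a.s.

*1c.* If $\eta BL\,\mathbb Eu^2>2\mathbb Eu$ and $d\ge3$, then there is such a problem, PL and with a single critical point, on which SGD diverges exponentially from Lebesgue-almost every $x_0$.

**Theorem 2.** Let $p=\min(m,2)$.

*2a.* If $\Lambda_p<0$, then for every $B$ there is $\delta>0$ such that SGD converges exponentially on every problem in $\mathcal P(B,\delta)$, from every $x_0$.

*2b.* If $\Lambda_p>0$, then there is $B$ such that, for every $\delta>0$, SGD diverges exponentially on some problem in $\mathcal P(B,\delta)$ from Lebesgue-almost every $x_0$. Its objective has a single critical point, which minimizes every $f_v$. If all $H_v$ are equal, one can take $f_v=f$ and $B=1$.

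Three remarks precede the proofs.

First, Theorem 1 omits only the case where $\eta BLu\in\{0,2\}$ a.s. Let $\tau_v$ equal $B$ with probability $1/B$ and $0$ otherwise. In the omitted case, $f_v=\tau_vL|x|^2/2$ gives $x_{k+1}=\pm x_k$, so convergence fails. Thus Theorem 1 is a complete characterization for $d\ge3$.

Second, part 1a and the case $m=0$ of Theorem 2 follow from standard arguments. The main new content is 1c and the cases $m\ge1$ of Theorem 2. They show that SGD can diverge with probability one even though $\Lambda_0<0$ and all Hessians are uniformly as close as desired to those of the convex quadratic model.

Third, the construction explains the order $\min(m,2)$. On a ramp of slope $b$, the flat coordinates travel a distance of order $b$ and lose a height of order $b^2$ per step. Ripples on the ramp kick the other coordinates by order $b$. If $\Lambda_q>0$, a kick grows to order one with probability at least of order $b^q$, and a ratchet converts that burst into an uphill move of order one. With one flat direction, the bursts must repay the distance travelled, which they do when $q<1$. With two, the ratchet can push across the ramp and need only repay the height, which it does when $q<2$.

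### 3.1 Case 1: $\eta BL\,\mathbb Eu^2\le2\mathbb Eu$

Let $\Delta_k=1+f(x_k)-f_*$ and $X_k=\eta u_k-BL\eta^2u_k^2/2$. Smoothness and Assumption 1 give

$$\mathbb E_k[\Delta_{k+1}\mid u_k]\le\Delta_k-X_k|\nabla f(x_k)|^2 .$$

In 1a, $\mathbb EX_k>0$. Lemma 1 gives $\sum|\nabla f(x_k)|^2<\infty$, which implies the rate.

In 1b, $\mathbb EX_k=0$ and $\mathbb EX_k^2>0$. Since $|\nabla f|^2\le2L(f-f_*)$, the ratio $t=X_k|\nabla f(x_k)|^2/\Delta_k$ lies in a fixed interval $[-C,1]$. There $\sqrt{1-t}\le1-t/2-ct^2$ for some $c>0$. Jensen's inequality yields

$$\mathbb E_k\sqrt{\Delta_{k+1}}\le\sqrt{\Delta_k}-c\,\mathbb E[X_k^2]\,\Delta_k^{-3/2}|\nabla f(x_k)|^4 .$$

By Lemma 1, $\Delta_k$ is bounded and $\sum|\nabla f(x_k)|^4<\infty$ a.s. ∎

### 3.2 Case 2: $\Lambda_p<0$

Here and in Section 3.3, rescale $u$, $f_v$, $H_v$ and $\delta$ so that $\eta=1$ and $0\le u\le1$. Write $x=(y,z)\in(\ker H)^\perp\times\ker H$. Every $H_v$ vanishes on $\ker H$. In this subsection $\delta$ is small, and constants may depend on $B$ but not on $\delta$ or $\mu$.

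*Suppose $m=0$.* Assumption 1 gives $\nabla f_v(x_*)=0$ at the minimizer $x_*$. Hence

$$|x_{k+n}-x_*|\le\big(\|M_{k+n-1}\cdots M_k\|+C_n\delta\big)|x_k-x_*| .$$

Choose $n$ with $\mathbb E\log\|\Pi_n\|<0$, and then $\delta$ with $\mathbb E\log(\|\Pi_n\|+C_n\delta)<0$. The law of large numbers, applied to blocks of length $n$, proves the claim.

*Suppose $m\ge1$.* The function $f(\cdot,z)$ is strongly convex, and its minimizer $y^*(z)$ is $C\delta$-Lipschitz. Put $\phi(z)=f(y^*(z),z)$. Then $\nabla\phi(z)=\nabla_zf(y^*(z),z)$ is $2\delta$-Lipschitz, and $\phi$ is PL with minimum $f_*$.

Let $P_k=y_k-y^*(z_k)$ and $g_k=\nabla_zf_{v_k}(y^*(z_k),z_k)$. Since $v$ has finite support, Assumption 1 gives $|\nabla f_v(y^*(z),z)|\le C|\nabla\phi(z)|$. Therefore

$$z_{k+1}=z_k-u_kg_k+O(\delta|P_k|),\qquad P_{k+1}=M_kP_k+O\big(\delta|P_k|+|\nabla\phi(z_k)|\big), \tag{2}$$

where $\mathbb E_k[u_kg_k]=\mathbb Eu\,\nabla\phi(z_k)$.

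Choose $n$ with $\mathbb E\|\Pi_n\|^p\le1/2$, and set $Q(P)=\sum_{j<n}\mathbb E|\Pi_jP|^p$, with $\Pi_0=I$. This is a norm if $p=1$ and a positive definite quadratic form if $p=2$. It satisfies $\mathbb EQ(M_0P)\le Q(P)-|P|^p/2$. By (2), and Young's inequality when $p=2$,

$$\mathbb E_kQ(P_{k+1})\le Q(P_k)-\tfrac14|P_k|^p+C_0|\nabla\phi(z_k)|^p. \tag{3}$$

There is also a function $S\ge0$ such that $S\le|\nabla\phi|^p/\mu$ and

$$\mathbb E_kS(z_{k+1})\le S(z_k)-\tfrac12\mathbb Eu\,|\nabla\phi(z_k)|^p+C\delta|P_k|^p. \tag{4}$$

For $p=2$, take $S=\phi-f_*$ and use the smoothness of $\phi$.

For $p=1$, the variable $z$ is scalar. All critical points of $\phi$ are minimizers, so they form a closed interval $\mathcal I$, and $\phi'$ points away from $\mathcal I$. Take $S=\operatorname{dist}(\cdot,\mathcal I)$. Since $|u_kg_k|\le C\delta S(z_k)\le S(z_k)$,

$$S(z_k-u_kg_k)=S(z_k)-u_kg_k\operatorname{sign}\phi'(z_k),$$

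which gives (4). Integrating $|(\sqrt{\phi-f_*})'|\ge\sqrt{\mu/2}$ outside $\mathcal I$ gives $\phi-f_*\ge\mu S^2/2$, and so $|\phi'|\ge\mu S$.

Set $\Phi_k=S(z_k)+\frac{\mathbb Eu}{4C_0}Q(P_k)$. For small $\delta$, (3) and (4) give

$$\mathbb E_k\Phi_{k+1}\le\Phi_k-c\big(|\nabla\phi(z_k)|^p+|P_k|^p\big)\le(1-c_\mu)\Phi_k$$

with $c_\mu>0$. Since $f(x_k)-f_*\le C\Phi_k^{2/p}$, Markov's inequality and the Borel–Cantelli lemma prove 2a. ∎

### 3.3 Case 3: $\Lambda_p>0$

#### Step 1: Reductions

If $\Lambda_0>0$, take $f_v=\frac12\langle y,H_vy\rangle+\frac\delta2|z|^2$. When $\Pi_n\neq0$, the set of $y$ in a fixed ball with $|\Pi_ny|\le n^{-2}\|\Pi_n\|$ has volume $O(n^{-2})$. The Furstenberg–Kesten, Borel–Cantelli and Fubini theorems give divergence from almost every $x_0$. Assumption 1 holds because $|(H_v-H)y|\le C|Hy|$.

Now assume $\Lambda_0\le0<\Lambda_p$, so that $m\ge1$. By symmetry of the $H_v$, the space $(\ker H)^\perp$ is an orthogonal sum of minimal subspaces invariant under all $H_v$. One summand $\mathcal Y$ has $\Lambda_p>0$.

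It suffices to construct the problem on $\mathcal Y\times\mathbb R^p$. Adding $\frac12\langle x',H_vx'\rangle+\frac\delta2|x'|^2$ in the remaining variables $x'$ preserves every required property. So assume that $m=p\in\{1,2\}$ and that the $H_v$ act irreducibly on $\mathcal Y$.

At least one of the following holds:

- **(i)** The support of $u$ contains two distinct positive points.
- **(ii)** The $H_v$ are not all equal.

Otherwise $\dim\mathcal Y=1$ and $M_k$ takes only one value other than $1$, so $\Lambda_p>0$ would force $\Lambda_0>0$.

Through Step 4, the constants $C$ and $c$ depend only on the law of $(u,H_v)$ and on fixed profile functions.

#### Step 2: Bursts

**Lemma 2.** Every nonzero $Y\in\mathcal Y$ has $\sup_n\mathbb E|\Pi_nY|^m=\infty$. Moreover, there are $q\in(0,m)$ and $\epsilon>0$ with the following property. Let $r>0$, and let $(Y_k)$ be adapted with

$$|Y_{k+1}-M_kY_k|\le\epsilon(|Y_k|+r)\quad\text{for all }k.$$

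If $|Y_k|\ge2r$ and $t\ge2$, then with conditional probability at least $t^{-q}/C$ the norm reaches $t|Y_k|$ within $C\log t$ further steps.

*Proof.* Fix $1<\rho<\exp(m\Lambda_m)$. The vectors with $\sum_n\rho^{-n}\mathbb E|\Pi_nY|^m<\infty$ form a proper subspace. If $Y$ belongs to it, then so does $M_0Y$ a.s., by Tonelli's theorem, and hence so does every $H_vY$. By irreducibility the subspace is zero. This proves the first claim.

By continuity and compactness, there are $q\in(0,m)$ and $n_*$ such that each $Y\neq0$ has a least $n(Y)\le n_*$ with $\mathbb E|\Pi_{n(Y)}Y|^q\ge3|Y|^q$. If $|Y_k|\ge r$, the errors accumulated over at most $n_*$ steps are $O(\epsilon|Y_k|)$. So, for small $\epsilon$,

$$\mathbb E_k|Y_{k+n(Y_k)}|^q\ge2|Y_k|^q,\qquad |Y_{k+n(Y_k)}|\le C|Y_k| .$$

Normalize $|Y_k|=1$, so that $r\le1/2$. Put $k_0=k$, $k_{j+1}=k_j+n(Y_{k_j})$ and $Z_j=|Y_{k_j}|^q-2^{-q}$. Let $\sigma$ be the first $j$ with $|Y_{k_j}|\notin(1/2,t)$. The process $2^{-j}Z_j$ stopped at $\sigma$ is a submartingale. Hence, conditionally on the past at time $k$,

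$$1-2^{-q}\le(Ct)^q\,\mathbb P\big(\sigma\le J,\ |Y_{k_\sigma}|\ge t\big)+2^{-J}t^q .$$

Choose $J=O(\log t)$ so that the last term is at most half of the left side. ∎

The next lemma starts the bursts. For a unit vector $\nu\in\mathcal Y$, define

$$T_{u,v}(\tilde Y,\varphi)=\big((I-uH_v)\tilde Y-u\sin(\varphi)\,\nu,\ \varphi+u\big).$$

**Lemma 3.** There is $\nu$ such that, from every state, compositions of the maps $T_{u,v}$ with $u$ in the support of the SF reach arbitrarily large $|\tilde Y|$.

*Proof.* Suppose that the values of $\tilde Y$ reachable from some state are bounded. Two reachable states with the same $\varphi$ must then have the same $\tilde Y$. Otherwise, applying the same further maps to both would make their difference unbounded, by Lemma 2.

In case (i), take any $\nu$ and positive support points $u'\ne u''$. Applying $T_{u',v}$ and $T_{u'',v}$ in the two possible orders gives the same phase. The resulting values of $\tilde Y$ differ by

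$$\operatorname{Im}(e^{\mathrm i\varphi}Z)\,\nu,\qquad Z=u'(e^{\mathrm iu''}-1)-u''(e^{\mathrm iu'}-1).$$

Here $Z\ne0$, because $e^{\mathrm iu}-1$ has argument $(\pi+u)/2$. The difference cannot vanish at both of the reachable phases $\varphi$ and $\varphi+u'$, a contradiction.

In case (ii), the subspace $\mathcal N=\bigcap_v\ker(H_v-H)$ is proper. Let $\nu\notin\mathcal N$ be an eigenvector of $H$, and let $u'>0$ be a support point. Comparing the maps $T_{u',v}$ for different $v$ shows that every reachable $\tilde Y$ lies in $\mathcal N$. Their iterates therefore satisfy

$$\tilde Y_{k+1}=(I-u'H)\tilde Y_k-u'\sin(\varphi+ku')\,\nu .$$

The solution is $\tilde Y_k=(I-u'H)^kY'+\operatorname{Im}(Z'e^{\mathrm iku'})\,\nu$ for some $Y'$ and some $Z'\ne0$. Apply a linear functional that vanishes on $\mathcal N$ but not on $\nu$. This gives a nontrivial linear relation between $e^{\pm\mathrm iku'}$ and geometric sequences with real ratios, which is impossible. ∎

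#### Step 3: A model problem

Fix the following smooth profiles.

- $\kappa:\mathcal Y\to\mathbb R$ has compact support, and $\kappa(Y)=\langle\nu,Y\rangle$ for $|Y|\le1$.
- $V:\mathbb R\to\mathbb R$ has a 4-periodic derivative with mean $m-1$, and $V'=-1$ on $[1,4]$.
- $\Xi:\mathbb R\to[0,1]$ is 4-periodic, equal to $0$ on $[0,1]$ and to $1$ on $[2,3]$.
- $\chi_0:\mathcal Y\to[0,1]$ is identically $1$ if $m=2$. If $m=1$, it equals $0$ for $|Y|\le1$ and $1$ for $|Y|\ge2$.

The parameters are chosen in this order: $\gamma>0$ small, $D\ge1$ large, and $b\in(0,\gamma]$ small. Let $\chi(Y)=\Xi(D^{-1}\log|Y|)$ for $|Y|\ge1$, and $\chi(Y)=0$ otherwise.

The flat variable is $\zeta=(\xi,\omega)$ if $m=2$. If $m=1$, it is $\zeta=\xi$, and $\omega$ stands for $-\xi$. Define

$$G(Y,\xi)=\gamma\chi_0(Y)\big[(1-\chi(Y))V(\xi)+\chi(Y)V(\xi-2)\big],$$

$$U(Y,\zeta)=G(Y,\xi)-b\omega+\gamma b^2\kappa(Y/b)\sin(\omega/b),\qquad F_v=\tfrac12\langle Y,H_vY\rangle+U .$$

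The three terms of $U$ are the ratchet, the ramp and the ripples. Write $U=\ell+h$, where

$$\ell(\zeta)=(m-1)\gamma\xi-b\omega$$

is linear. The function $V(\xi)-(m-1)\xi$ is periodic, and $G$ does not depend on $Y$ for $|Y|\le1$. Direct differentiation therefore gives

$$\|\nabla^2h\|\le C\gamma,\qquad|\nabla_YU|\le C\gamma(b+|Y|),\qquad|\partial_\xi G|\le C\gamma, \tag{5}$$

$$\sup\,(1+|Y|)^i\,\|\nabla_Y^i\nabla_\zeta^jh\|<\infty\qquad(i+j\le2). \tag{6}$$

For small $\gamma$, the derivative in $\omega$ of the ramp and ripples together lies in $[-3b/2,-b/2]$. Use this when $|Y|\le b$, and use (5) when $|Y|\ge b$. For $F=\mathbb EF_v$ the result is

$$|\nabla F(Y,\zeta)|\ge c\,(b+|Y|). \tag{7}$$

#### Step 4: The model iterates climb

**Lemma 4.** For every small enough $\gamma$ there is $D$ such that the following holds for all small enough $b$. Every adapted process with

$$|Y_{k+1}-Y_k+u_k\nabla_YF_{v_k}(Y_k,\zeta_k)|\le b^2(1+|Y_k|),\qquad|\zeta_{k+1}-\zeta_k+u_k\nabla_\zeta U(Y_k,\zeta_k)|\le b^2 \tag{8}$$

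satisfies $\liminf\ell(\zeta_k)/k>0$ a.s.

*Proof.* **A monotone quantity.** By (8),

$$\xi_{k+1}=\xi_k-u_k\partial_\xi G(Y_k,\xi_k)+\beta_k,\qquad|\beta_k|\le3b^m .$$

Let $\Psi(\xi)$ be the integral from $0$ to $\xi$ of the indicator of $2\mathbb Z+[5/4,7/4]$. It is nondecreasing and 1-Lipschitz, and $\Psi(\xi)=\xi/4+O(1)$.

The move $-u_k\partial_\xi G$ has length at most $1/4$ for small $\gamma$. It can be negative only if $\xi_k\in2\mathbb Z+(0,1)$, and in that case it leaves $\Psi$ unchanged. Hence

$$\Theta_k=\Psi(\xi_k)+3b^mk$$

is nondecreasing.

**A burst raises $\Theta$.** Put $\rho_k=\log\max(|Y_k|,1)$. By (5) and (8), $\rho_{k+1}-\rho_k\le C_1(u_k+b^2)$ with $C_1\ge1$. Set $D=C_1(2+4/\gamma)$. Consider a time window of length at most $N$, where $Nb\le1/12$, over which $\rho$ rises by at least $8D$. It will be shown that $\Theta$ gains at least $1/2$.

Call $[2nD,(2n+1)D]$ band $n$, for $n\ge1$. Three consecutive bands lie strictly between the initial and final values of $\rho$. For such a band, let $k''$ be the first time in the window that $\rho$ is above it, and let $k'$ be the last earlier time that $\rho$ is below it. Then $\rho_k$ lies in the band for $k'<k<k''$, and

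$$\sum_{k'<k<k''}u_k\ge D/C_1-1-Nb^2\ge4/\gamma . \tag{9}$$

In band $n$ one has $\chi_0=1$, while $\chi=0$ for even $n$ and $\chi=1$ for odd $n$. Thus $\partial_\xi G=-\gamma$ on $[2j-1,2j+2]$ whenever $n+j$ is odd.

Choose $j$ such that initially $\Psi(2j)\le\Psi(\xi)<\Psi(2j+2)$. Within the window, $\Psi(\xi_k)$ never falls by more than $3Nb^m\le1/4$. Since $\Psi(2j)-\Psi(2j-1)=1/2$, it follows that $\xi_k>2j-1$ throughout.

One of the first two bands has $n+j$ odd. If $\xi$ stayed at most $2j+2$ while that band was crossed, (9) would increase it by at least $4-1/4>3$. This is impossible, so $\xi$ exceeds $2j+2$ by time $k''$. The same argument, applied to the subsequent crossing of band $n+1$ with $j+1$ in place of $j$, takes $\xi$ above $2j+4$. Hence $\Theta$ gains at least $1/2$.

**Bursts are frequent enough.** By (5) and (8),

$$|Y_{k+1}-M_kY_k|\le C_2\gamma(b+|Y_k|).$$

Put $K=\max(1,C_2/\epsilon)$. If $C_2\gamma\le\epsilon$, then Lemma 2 applies with $r=K\gamma b$.

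Let $\tilde Y_k=Y_k/(\gamma b)$ and $\varphi_k=\omega_k/b$, and assume $2K\gamma\le1$. While $|\tilde Y_k|\le2K$, one has $|Y_k|\le b$, and (8) gives

$$(\tilde Y_{k+1},\varphi_{k+1})=T_{u_k,v_k}(\tilde Y_k,\varphi_k)+O(K\gamma^2+b/\gamma).$$

By Lemma 3, every state in the compact set $\{|\tilde Y|\le2K\}\times\mathbb R/2\pi\mathbb Z$ has a finite word of maps that takes it outside this set. The same word works for nearby states, nearby values of $u$ and small errors. Finitely many words therefore suffice for all states, and each is followed to the required accuracy with positive probability.

So there are $N_0$ and $\pi_0>0$, independent of $\gamma$ and $b$, such that for small $\gamma$ and then small $b$ the following holds. From any state, $|Y|$ reaches $2r$ within $N_0$ steps with conditional probability at least $\pi_0$.

At that time, apply Lemma 2 with $t=\exp(8D)/(\gamma b)$. Since $|Y|\ge\gamma b$, multiplying $|Y|$ by $t$ raises $\rho$ by at least $8D$. Let $N=N_0+\lceil C\log t\rceil$. For fixed $\gamma$ this is $O(\log(1/b))$, so $Nb\le1/12$ for small $b$. In every window of length $N$, therefore, $\Theta$ gains $1/2$ with conditional probability at least $c_\gamma b^q$, where $c_\gamma>0$ does not depend on $b$.

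**Conclusion.** The law of large numbers for bounded martingale differences, applied to the indicators of these gains, gives

$$\liminf_k\xi_k/k\ge2c_\gamma b^q/N-12b^m\quad\text{a.s.}$$

If $m=1$, then $\ell=b\xi$, and the bound is positive for small $b$ because $q<1$. If $m=2$, then $\omega_{k+1}-\omega_k\le3b$, so

$$\liminf_k\ell(\zeta_k)/k\ge\gamma\big(2c_\gamma b^q/N-12b^2\big)-3b^2 .$$

This is positive for small $b$ because $q<2$. ∎

#### Step 5: Passing to a PL objective

The model is unbounded below. This is repaired by reading $\zeta$ as a logarithmic polar coordinate.

Choose $\gamma$ small enough for Lemma 4 and for $\|\nabla^2h\|\le\delta/2$. Then fix $D$ and $b$ as in Lemma 4, with $4\gamma/b^2\in2\pi\mathbb Z$.

Use orthonormal coordinates in which $\ell=\theta s$ with $\theta>0$. Thus $\zeta=s$ if $m=1$, and $\zeta=s+\mathrm iw$ if $m=2$. In the latter case, the translation $(\xi,\omega)\mapsto(\xi+4,\omega+4\gamma/b)$ preserves both $\ell$ and $h$, so $h$ is periodic in $w$.

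Let $R$ be large, with $2\pi R$ a multiple of that period if $m=2$. For $y\in\mathcal Y$ and nonzero $z\in\mathbb R^m$, identifying $\mathbb R^2$ with $\mathbb C$, put

$$a=|z|/R,\qquad Y=y/a,\qquad\zeta=\begin{cases}R\log|z|,&m=1,\\R\log z,&m=2.\end{cases}$$

Define

$$f_v(y,z)=\tfrac12\langle y,H_vy\rangle+\frac{\theta}{2R}|z|^2+a^2h(Y,\zeta),$$

with the last term equal to zero when $z=0$. Periodicity makes this independent of the branch of the logarithm. Below, the constants in $O(\cdot)$ may depend on everything except $R$.

Let $e_s$ be the unit vector in the $s$ direction. Differentiation gives

$$\nabla_yf_v=a\nabla_YF_v,\qquad\nabla_zf_v=\frac zR\Big[\nabla_\zeta U+\frac{2h-\langle Y,\nabla_Yh\rangle}{R}\,e_s\Big], \tag{10}$$

where the second product is complex multiplication if $m=2$. By (6), the fraction inside the bracket is uniformly $O(1/R)$.

*Smoothness.* Differentiate once more. In the radial and angular frame, the Hessian of $a^2h(Y,\zeta)$ is $\nabla^2h+O(1/R)$. Indeed, every other term carries a factor $1/R$ and is bounded using (6).

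The function $a^2h$ is $O(|z|^2)$ and its gradient is $O(|z|)$, so it is $C^1$ across $\{z=0\}$. A segment not contained in that subspace meets it at most once. Hence $\nabla f_v(x)-H_vx$ is $\delta$-Lipschitz for large $R$.

*PL and strong growth.* If $\theta R/2>\sup|h|$, every $f_v$ is nonnegative and vanishes at the origin, and $f$ is bounded below by a positive multiple of $|z|^2$. By (7) and (10), for large $R$,

$$|\nabla f(y,z)|\ge\frac c2\Big(|y|+\frac bR|z|\Big),$$

with $c$ as in (7). The origin is therefore the only critical point. Since $f=O(|x|^2)$, the function $f$ is PL.

Also, $\nabla f_v-\nabla f=((H_v-H)y,0)$. So Assumption 1 holds with a constant $B$ independent of $\delta$, and $f_v=f$ if all $H_v$ are equal.

*Divergence.* Start at any point with $z_0\ne0$. By (10),

$$z_{k+1}=z_k\Big(1-\frac{u_k}R\big(\nabla_\zeta U+O(1/R)\big)\Big).$$

As $\nabla_\zeta U$ is bounded, $z_k$ never vanishes for large $R$, and $a_k/a_{k+1}=1+O(1/R)$. Choosing the branches of the logarithm successively gives

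$$\zeta_{k+1}=\zeta_k-u_k\nabla_\zeta U+O(1/R),\qquad Y_{k+1}=\frac{a_k}{a_{k+1}}\big(Y_k-u_k\nabla_YF_{v_k}\big).$$

Thus (8) holds for large $R$. By Lemma 4, $\log|z_k|=\ell(\zeta_k)/(\theta R)$ grows at least linearly a.s. This proves 2b. ∎

### 3.4 Case 4: $\eta BL\,\mathbb Eu^2>2\mathbb Eu$

Choose $\lambda\in(0,L)$ with $\eta B\lambda\,\mathbb Eu^2>2\mathbb Eu$. With $\tau_v$ as in the first remark, $\tilde u=\tau_vu$ is an admissible SF, and

$$\mathbb E(1-\eta\lambda\tilde u)^2=1-2\eta\lambda\,\mathbb Eu+\eta^2\lambda^2B\,\mathbb Eu^2>1 .$$

Apply 2b with exact gradients, the SF $\tilde u$, the matrix $H=\operatorname{diag}(\lambda,0,\dots,0)$ and $\delta=L-\lambda$. Here $m=d-1\ge2$ and $\Lambda_2>0$. The resulting $f$ is $L$-smooth and PL, with a single critical point.

The problem $f_v=\tau_vf$ satisfies Assumption 1 with equality. SGD on it with the SF $u$ is the same process as gradient descent on $f$ with the SF $\tilde u$. This proves 1c. ∎

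## 4 Discussion on the Uniform Stochasticity Factor

When $H_v\equiv H$, the matrices $M_k$ commute. The exponents are then the maxima, over the positive eigenvalues $\lambda$ of $H$, of $\mathbb E\log|1-\eta\lambda u|$ and $p^{-1}\log\mathbb E|1-\eta\lambda u|^p$. For a uniform SF with mean one, the thresholds are explicit.

**Proposition 1.** Let $H_v\equiv H$ and $u\sim\mathcal U(0,2)$. Part 2a applies when $\eta\lambda_{\max}(H)$ is below the following value, and part 2b applies when it is above. Here $W$ is the principal branch of the Lambert function.

| Flat directions | Threshold |
|---|---|
| $m=0$ | $\frac12\big(1+1/W(1/e)\big)\approx2.296$ |
| $m=1$ | $1+1/\sqrt2\approx1.707$ |
| $m\ge2$ | $3/2$ |

*Proof.* The variable $X=1-\eta\lambda u$ is uniform on $[-r,1]$, where $r=2\eta\lambda-1$. If $r\le0$, then $|X|<1$ a.s. If $r>0$, then

$$\mathbb E\log|X|=\frac{r\log r-r-1}{1+r},\qquad\mathbb E|X|=\frac{1+r^2}{2(1+r)},\qquad\mathbb EX^2=\frac{1-r+r^2}3 .$$

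These cross $0$, $1$ and $1$ exactly once, at $r=1/W(1/e)$, $r=1+\sqrt2$ and $r=2$, respectively. ∎

For the deterministic rate $u\equiv1$, the threshold is $2$ in all three rows. This SF therefore enlarges the stable range when there is no flat direction and shrinks it otherwise.

In fact, no SF permits a larger mean learning rate once $m\ge1$. Jensen's inequality gives $\Lambda_2\ge\Lambda_1\ge\log\|\mathbb EM_0\|$, so part 2b applies whenever $\eta\,\mathbb Eu>2/\lambda_{\max}(H)$. For example, the arcsine learning rate of [6], tuned to curvatures in $[\mu,L]$, has mean $1/\sqrt{\mu L}$. If $L>4\mu$, it diverges exponentially on an $L$-smooth PL function of two variables. That function lies outside the separable strongly convex class of [6].

## 5 Conclusion and Future Work

For smooth nonconvex problems with strong growth in dimension at least three, the second-moment restriction on a stochastic learning rate is necessary for almost-sure convergence. Near a quadratic, the required moment is set by the number of flat directions.

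The results leave open the exact threshold of Theorem 1 in dimensions one and two, and the boundary $\Lambda_p=0$ in Theorem 2. The examples of Step 5 have Lipschitz gradients but are not claimed to be twice differentiable on $\{z=0\}$, so they do not conflict with the local theory of [7]. Unbounded or correlated stochasticity factors are a further direction.
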